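\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{On the finite termination of the accelerated\\ Barzilai-Borwein method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Barzilai-Borwein (BB) gradient method does not in general stop after
finitely many iterations, even on a strongly convex quadratic function of two
variables. Huang, Dai, Liu and Zhang showed that replacing a single stepsize
makes it stop, and that this holds for a whole family of BB-type methods.
In this paper, we give a short proof of their theorem which uses no eigenvalues,
eigenvectors or matrix inverses. The BB rule is read as an orthogonality
relation and applied twice. The first application shows that the inserted step
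maps the plane into a line. The second gives two vectors on that line which are
orthogonal, so one of them vanishes. The same proof covers retarded steps and
mixed stepsize rules.
\end{abstract}

\section{Introduction}\label{intro}

Stepsizes for gradient methods are usually designed on the model problem
\begin{equation}\label{quad}
  \min_{x\in\mathbb{R}^n}~f(x)=\frac12x^TAx-b^Tx,
\end{equation}
with a symmetric positive definite matrix $A$. Starting from any $x_0$ and any
$\alpha_0>0$, such a method computes
\begin{equation}\label{iter}
  x_{k+1}=x_k-\alpha_kg_k,\qquad g_k=Ax_k-b,
\end{equation}
until a gradient vanishes. Exact line searches give the steepest descent (SD)
method of Cauchy \cite{cauchy}, whose slow zigzagging was explained by Akaike
\cite{akaike}.

The two stepsizes of Barzilai and Borwein \cite{bb} are computed from the
preceding gradient instead of the current one. They are the cases $\Psi(A)=I$
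and $\Psi(A)=A$ of the rule
\begin{equation}\label{rule}
  \alpha_k=\frac{g_{k-1}^T\Psi(A)g_{k-1}}{g_{k-1}^T\Psi(A)Ag_{k-1}},
\end{equation}
where $\Psi$ is a positive function on an interval containing the spectrum of
$A$. On \eqref{quad}, the BB method is $R$-linearly convergent in every
dimension \cite{dailiao}, but it need not terminate even for $n=2$.

Yuan \cite{yuan} found a stepsize which, placed between two SD steps, solves
\eqref{quad} exactly when $n=2$. Huang, Dai, Liu and Zhang \cite{hdlz} found a
counterpart $\tilde\alpha_k$ for the family \eqref{rule}, with $\Psi$ given by a
Laurent series. Their main result \cite[Theorem~1]{hdlz} says that, for $n=2$,
using it once at an iteration $k_0\ge2$ gives the minimizer within $k_0+3$
iterations.

We know of three ways to obtain this result from the literature. The original
proof turns a quadratic equation for $\tilde\alpha_k$ into an identity between
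the entries of a reduced Hessian and a reduced gradient, and deduces that
$g_{k+1}$ is parallel to $A^{-1}g_{k+1}$. Later, Huang, Dai and Liu
\cite[Theorem~2.1 and Remark~2.5]{hdl} placed $\tilde\alpha_k$ in a larger class
of stepsizes, under two invertibility assumptions. They treat this class by
diagonalizing $A$ and calculating the coefficients of a quadratic equation.
The shortest way starts from the comment after Theorem~1 in \cite{hdlz}, where
$1/\tilde\alpha_k$ is identified as an eigenvalue of $A$ by comparing traces and
determinants. One can then eliminate the eigencomponents of the gradient in turn.
This spectral view is also the one recently taken for Yuan-type stepsizes in
\cite{xlsy} and \cite[Appendix~B.1]{zgy}. All three arguments show that
$g_{k+1}$ is an eigenvector, pass this property on to $g_{k+2}$, and then
evaluate $\alpha_{k+2}$.

In this paper, we prove the theorem without any of those three steps. We keep two
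ingredients from \cite{hdlz}, the orthogonal property in its Lemma~1 and the
quadratic equation for $\tilde\alpha_k$, and verify each in one line. Everything
after them is replaced by the fact that two nonzero vectors cannot be both
parallel and orthogonal. The theorem and the stepsize belong to \cite{hdlz};
our contribution is this shortcut. Its use of a shrinking subspace is a familiar
device in termination proofs, see \cite[Section~2]{vavasis} for example.

Section~\ref{secproof} states and proves the theorem. Section~\ref{secext}
applies the same argument to other schedules of stepsizes. Section~\ref{secnum}
gives an example attaining the iteration bound, and Section~\ref{secclu}
concludes.

\section{Derivation of finite termination}\label{secproof}

In this section, we first put the iteration and the rule \eqref{rule} into a
geometric form, and then use this form to prove the theorem.

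\subsection{Motivation}

Set
\[
  P_j=I-\alpha_jA\qquad\text{and}\qquad \ip{x}{y}=x^T\Psi(A)y .
\]
By \eqref{iter}, we have $g_{j+1}=P_jg_j$. The matrix $\Psi(A)$ is symmetric
positive definite and commutes with $A$. Hence $\ip{\cdot}{\cdot}$ is an inner
product, and the matrices $P_j$, which commute with each other, are self-adjoint
for it. Clearing the denominator, we see that $\alpha_j$ obeys \eqref{rule}
exactly when
\begin{equation}\label{orth}
  \ip{g_{j-1}}{P_jg_{j-1}}=0 .
\end{equation}
So a BB-type step annihilates $g_{j-1}$ whenever $P_jg_{j-1}$ is forced to lie on
the same line as $g_{j-1}$. In the plane, one singular factor earlier in the
iteration forces this, and the stepsize of \cite{hdlz} supplies such a factor.

\subsection{A new proof}

We recall the definition of that stepsize. Let $k\ge2$ and $r\in\mathbb{R}$, and
suppose that $g_0,\ldots,g_k$ are nonzero. As in \cite{hdlz}, assume that there
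is a vector $q_{k-1}$ with
\begin{equation}\label{defq}
  P_{k-2}\,q_{k-1}=g_{k-2}.
\end{equation}
Then $q_{k-1}\ne0$, so we can form the unit vectors and the numbers
\begin{equation}\label{defu}
  u_1=\frac{\Psi^r(A)q_{k-1}}{\|\Psi^r(A)q_{k-1}\|},\qquad
  u_2=\frac{\Psi^{1-r}(A)g_k}{\|\Psi^{1-r}(A)g_k\|},\qquad
  h_{ij}=u_i^TAu_j,
\end{equation}
where $\|\cdot\|$ is the Euclidean norm. The matrix $(h_{ij})$ is called $H_k$ in
\cite{hdlz}, and the stepsize is the positive number
\begin{equation}\label{new}
  \tilde\alpha_k=
  \frac{2}{h_{11}+h_{22}+\sqrt{(h_{11}-h_{22})^2+4h_{12}^2}} .
\end{equation}

\begin{theorem}[Finite termination]\label{main}
Let $n=2$ and $k_0\ge2$. In the method \eqref{iter} for problem \eqref{quad},
take $\alpha_{k_0}=\tilde\alpha_{k_0}$, and take $\alpha_k$ from \eqref{rule} for
every other $k\ge1$. Then $x_j$ is the minimizer for some $j\le k_0+3$.
\end{theorem}

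\begin{proof}
Write $k=k_0$. We may assume that $g_0,\ldots,g_{k+2}$ are nonzero. Since
$g_k=P_{k-2}P_{k-1}g_{k-2}$, relations \eqref{defq} and \eqref{orth} give
\[
  \ip{q_{k-1}}{g_k}=\ip{P_{k-2}q_{k-1}}{P_{k-1}g_{k-2}}
  =\ip{g_{k-2}}{P_{k-1}g_{k-2}}=0,
\]
that is, $u_1^Tu_2=0$. Computing in the Euclidean orthonormal basis $u_1,u_2$ of
$\mathbb{R}^2$, we get
\[
  \det P_k=(1-\tilde\alpha_kh_{11})(1-\tilde\alpha_kh_{22})
           -\tilde\alpha_k^2h_{12}^2=0,
\]
because \eqref{new} is the quadratic formula for a root $t=1/\tilde\alpha_k$ of
$(t-h_{11})(t-h_{22})=h_{12}^2$.

Thus the range of $P_k$ is contained in a line. The vectors $g_{k+1}=P_kg_k$ and
$P_{k+2}g_{k+1}=P_k(P_{k+2}g_k)$ both lie on this line, and by \eqref{orth} they
are orthogonal for $\ip{\cdot}{\cdot}$. The first is nonzero, so the second is
zero. Hence $g_{k+3}=P_{k+1}(P_{k+2}g_{k+1})=0$.
\end{proof}

Theorem~\ref{main} is \cite[Theorem~1]{hdlz}, for every $\Psi$, every $r$ and
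every $k_0\ge2$ allowed there. The choice $k_0=2$ gives the bound of five
iterations.

\section{Extensions}\label{secext}

The proof above refers to the values of only three stepsizes. Moreover, its two
paragraphs share nothing but the singularity of one matrix, so they may use
different inner products. This gives the following statement.

\begin{theorem}[Generalized finite termination]\label{gen}
Let $n=2$ and $2\le k\le\ell$. In the method \eqref{iter} for problem
\eqref{quad}, suppose that
\begin{enumerate}
  \item[(i)] $\alpha_{k-1}$ obeys \eqref{rule} with a positive function $\Psi$;
  \item[(ii)] $\alpha_\ell=\tilde\alpha_k$, defined by
        \eqref{defq}--\eqref{new} with the same $\Psi$;
  \item[(iii)] $\alpha_{\ell+2}$ obeys \eqref{rule} with a positive function
        $\Psi_1$.
\end{enumerate}
Then, whatever the other stepsizes are, $x_j$ is the minimizer for some
$j\le\ell+3$.
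\end{theorem}

\begin{proof}
Assume that $g_0,\ldots,g_{\ell+2}$ are nonzero. By (i), the first paragraph of
the previous proof shows that $I-\tilde\alpha_kA$ is singular. By (ii), this
matrix is $P_\ell$. Its range contains $g_{\ell+1}\neq0$ and
$P_{\ell+2}g_{\ell+1}$, which by (iii) are orthogonal for the inner product
$x^T\Psi_1(A)y$. So $P_{\ell+2}g_{\ell+1}=0$, and multiplying by $P_{\ell+1}$
gives $g_{\ell+3}=0$.
\end{proof}

Taking $k=k_0$ and $\ell=k_0+m$ gives the result on retarded steps in
\cite[Corollary~1]{hdlz}. Taking $k=\ell=k_0$ gives the result on varying $\Psi$
in \cite[Theorem~2]{hdlz}, read with $\tilde\alpha_{k_0}$ used at iteration
$k_0$, as the discussion there intends.

\begin{remark}
The case where \eqref{defq} has no solution, so that $\tilde\alpha_k$ is
undefined, is harmless. In that case $P_{k-2}$ is already singular. If we keep
the ordinary stepsize \eqref{rule} at iteration $k$, then the second paragraph of
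the proof of Theorem~\ref{main}, with $k-2$ in place of $k$, gives $g_{k+1}=0$.
\end{remark}

\section{Numerical example}\label{secnum}

In this section, we follow one run in exact arithmetic, which also shows that
the bound $k_0+3$ cannot be lowered for any $k_0\ge2$. Take
\[
  A=\mathrm{diag}\{1,3\},\qquad \Psi(A)=I,\qquad
  g_0=(12,12)^T,\qquad \alpha_0=\tfrac12 .
\]
The unmodified BB method has $\alpha_j=\frac12$ and
$g_j=12\cdot2^{-j}(1,(-1)^j)^T$ for all $j$, so it never stops. This is the
known balanced orbit, see \cite[Section~5]{yy}.

Now insert \eqref{new} at iteration $k_0$, and put $s=(-1)^{k_0}$. From
\eqref{defq} and \eqref{defu} we get $u_1=(1,-s)^T/\sqrt2$ and
$u_2=(1,s)^T/\sqrt2$. Hence $h_{11}=h_{22}=2$, $h_{12}=-1$ and
$\tilde\alpha_{k_0}=\frac13$, so that $P_{k_0}=\mathrm{diag}\{\frac23,0\}$.
The next two stepsizes are $\frac12$ and $1$, and
\[
  g_{k_0+1}=2^{-k_0}(8,0)^T,\qquad
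  g_{k_0+2}=2^{-k_0}(4,0)^T,\qquad
  g_{k_0+3}=0 .
\]

\section{Conclusions}\label{secclu}

We have derived the finite termination theorem of Huang, Dai, Liu and Zhang from
one $2\times2$ determinant and two uses of the relation \eqref{orth}. The BB-type
step just before the inserted one makes its matrix singular, and the BB-type step
two iterations after it annihilates the remaining line. Compared with the
original proof, this removes the reduced gradient, the polynomial identity and
the inverse matrices. Compared with the spectral argument, which is already
short, it removes the identification of the eigenvalues, the tracking of
eigenvectors and the evaluation of the last stepsize.

\end{document}
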